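# Codes and the number of strict equilibria in transportation networks with heterogeneous users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every strict Wardrop equilibrium of a heterogeneous routing game yields a stable fixed point of the logit dynamics at low noise. We ask which strict equilibria can coexist, and how many. When the network and the non-decreasing delay functions are unrestricted, the possible sets of strict equilibria are exactly the codes that satisfy a polygon inequality on the throughputs. For equal throughputs, these are the single-error-correcting codes. Hence two populations never have two strict equilibria. For $k$ populations with at most two viable (sometimes optimal) routes each, the maximum number of strict equilibria has order $2^k/k$. Our main result is that, if the delays are also affine, the maximum has order $2^k/k^2$. The upper bound holds for all networks and throughputs. With suitable throughputs and delays, it is attained up to a constant factor on two parallel highways with ramps.

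## I. Introduction

Drivers who share a road network need not agree on what a link costs. They may value time and money differently, or rely on different sources of information. Heterogeneous routing games describe this by giving each population its own delay functions. Such games can have several isolated equilibria, so the state in which traffic settles may depend on its history.

Cianfanelli, Como and Toso [1] showed that *strict* equilibria have a particular role in this phenomenon. In a strict equilibrium, each population travels on a single route and strictly prefers it to all others. At low noise, each strict equilibrium is approximated by a stable fixed point of the logit dynamics. At high noise, one fixed point attracts every trajectory. These results were extended to population games in [2]. The bifurcation displayed in [1] occurs in an example of Konishi [3], which has three populations, affine delays and two strict equilibria. It is natural to ask whether three populations are necessary, and how much multistability of this kind a larger number of populations can produce.

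Earlier work on heterogeneous routing identifies topologies that guarantee uniqueness [3]–[5] or global stability [2], [6]. We know of no description or sharp count of the strict equilibria when these guarantees fail. The closest results come from combinatorics. Gadouleau, Richard and Riis [7] use codes to bound the number of fixed points of a Boolean network. Spink [8] proved that a quadratic function on $\{0,1\}^k$ has at most $\binom{k}{\lfloor k/2\rfloor}$ strict local maxima. His Theorem 3 also covers asymmetric threshold conditions. It gives the bound $O(2^k/\sqrt k)$ for affine routing games with $k$ populations choosing between two routes each.

We make two contributions. First, we characterize the sets of route profiles that occur as the strict equilibria of some game with given throughputs. This identifies their maximum number with a classical function of coding theory. Second, we consider games of the same type as Konishi's example, with affine delays and at most two viable routes per population. For these we show that the maximum has order $2^k/k^2$.

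Section II presents the model and the example. Section III states the results, and Section IV lists open questions. The proofs of the two theorems are in the appendices.

### Notation

We write $[k]=\{1,\dots,k\}$ and $x_+=\max\{x,0\}$. The restriction of a vector $x$ to a set $Y$ of indices is $x_Y$, and $\mathbf e_p$ is a coordinate vector. For words $\sigma,\sigma'$ of equal length, let
$$D(\sigma,\sigma')=\{p:\sigma_p\ne\sigma'_p\}.$$
The size of this set is their Hamming distance. We denote by $A_n(k,3)$ the largest size of a subset of $[n]^k$ with all pairwise distances at least three. Logarithms are in base two.

## II. Model

### A. Heterogeneous routing games

We use the model of [1]. The network is a finite directed multigraph with link set $\mathcal E$. Population $p\in[k]$ has a throughput $v_p>0$ and a non-empty set $\mathcal R_p$ of routes, namely the simple paths from its origin to its destination. A route flow $z$ distributes $v_p$ over $\mathcal R_p$ for every $p$, and induces a total flow $f_e$ on each link. The cost of route $r$ for population $p$ is
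$$c^p_r(z)=\sum_{e\in r}\tau^p_e(f_e).$$
The delay functions $\tau_e^p:\mathbb R_+\to\mathbb R_+$ are non-decreasing and continuously differentiable.

**Definition 1.** A *profile* $\sigma\in\prod_p\mathcal R_p$ is identified with the route flow in which all of population $p$ uses $\sigma_p$. It is a *strict Wardrop equilibrium* if
$$c^p_{\sigma_p}(\sigma)<c^p_r(\sigma)\qquad\forall p\in[k],\ r\in\mathcal R_p\setminus\{\sigma_p\}.$$
A route $r\in\mathcal R_p$ is *viable* for $p$ if it has minimum cost for $p$ under at least one route flow.

Strict equilibria use only viable routes. Viability lets us disregard routes that a population excludes through prohibitive delays.

### B. Logit dynamics

The logit dynamics with noise level $\eta>0$ is
$$\dot z^p_r=v_p\frac{\exp(-c^p_r(z)/\eta)}{\sum_{s\in\mathcal R_p}\exp(-c^p_s(z)/\eta)}-z^p_r .$$
We use two facts from [1, Theorems 1 and 2].

- **(F1)** Every strict equilibrium is the limit, as $\eta\to0^+$, of a family of asymptotically stable fixed points defined for all small $\eta$.
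- **(F2)** For all sufficiently large $\eta$, there is a globally exponentially stable fixed point.

**Example 1.** The game of [3] studied in [1] has six links, affine delays and throughputs $(1.2,1,1)$. Each population has two viable routes. With suitable labels for these routes, its two strict equilibria are $000$ and $111$. They form the repetition code, which corrects one error. We shall see that the throughputs matter because they are the side lengths of a triangle.

## III. Main results

**Definition 2.** Let $\mathcal A_1,\dots,\mathcal A_k$ be finite alphabets. A set $\mathcal C\subseteq\prod_p\mathcal A_p$ is a *polygon code* for $v$ if all distinct $\sigma,\sigma'\in\mathcal C$ satisfy
$$v_p<\sum_{q\in D(\sigma,\sigma')\setminus\{p\}}v_q\qquad\forall p\in D(\sigma,\sigma').\tag{1}$$

Thus the throughputs of the populations that change route must be the side lengths of a non-degenerate polygon. Condition (1) forces $|D(\sigma,\sigma')|\ge3$. For equal throughputs, it is equivalent to this inequality.

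**Theorem 1.** Fix positive throughputs $v$.

(i) In every heterogeneous routing game with throughputs $v$, the strict equilibria form a polygon code for $v$.

(ii) Let $\mathcal C\subseteq\prod_p\mathcal A_p$ be a polygon code for $v$, with $|\mathcal A_p|\ge2$ for all $p$. There is a game with throughputs $v$, convex delays, an acyclic network and a common origin and destination that has the following properties. Each population $p$ has distinct routes labelled by $\mathcal A_p$, no other route is viable for $p$, and the set of strict equilibria is exactly $\mathcal C$.

*Proof.* See Appendix I. ∎

**Corollary 1.** Let $n\ge2$. Among games with $k$ populations and at most $n$ viable routes per population, the maximum number of strict equilibria is $A_n(k,3)$. For $n=2$, it lies between $2^k/(2k)$ and $2^k/(k+1)$. It equals the latter value when $k+1$ is a power of two.

*Proof.* Part (i) of Theorem 1 gives the upper bound $A_n(k,3)$. Part (ii), with equal throughputs, shows that it is attained. The binary estimates follow from the sphere-packing bound and from Hamming codes and their shortenings [9]. ∎

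**Remark 1.** A game with at most two populations has at most one strict equilibrium, whatever the network and the delays. Example 1 therefore uses the smallest possible number of populations, and it attains $A_2(3,3)=2$. If its throughput $1.2$ were raised to $2$, no network or delays could support two strict equilibria.

For four populations, Corollary 1 leads to Euler's problem on Latin squares. The number $n^2$ is attainable precisely when two orthogonal Latin squares of order $n$ exist, that is, when $n\ne2,6$ [9].

The construction in Theorem 1 uses nonlinear delays, and its network grows with the size of the code. We now turn to affine delays. Let $N(k)$ be the maximum number of strict equilibria over all games with $k$ populations, affine delays and at most two viable routes per population.

The *$n$-highway network* consists of $n$ disjoint directed paths, each with nodes $1,\dots,2k$, together with ramps. The origin of population $p$ has an on-ramp to node $p$ of each highway. Node $p+k$ of each highway has an off-ramp to the destination of $p$. The network has $n(4k-1)$ links, and every population has exactly $n$ routes.

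**Theorem 2.** There are absolute constants $c,C>0$ such that, for every $k\ge1$,
$$c\,\frac{2^k}{k^2}\le N(k)\le C\,\frac{2^k}{k^2}.$$
The lower bound is attained on the $2$-highway network, with throughputs within a factor of two of each other. More generally, for each $n\ge2$ there is $c_n>0$ such that the $n$-highway network admits a game with affine delays, throughputs within a factor of two, and at least $c_n n^k/k^{2n-2}$ strict equilibria.

*Proof.* See Appendix II. ∎

**Corollary 2.** For every $k$, there is an affine game on the $2$-highway network whose logit dynamics has at least $c\,2^k/k^2$ asymptotically stable fixed points for all sufficiently small $\eta$. For all sufficiently large $\eta$, the same dynamics has a single, globally exponentially stable fixed point.

*Proof.* Apply (F1) to the finitely many strict equilibria given by Theorem 2, and then apply (F2). ∎

**Remark 2.** The exponent two comes from the Littlewood–Offord problem, which concerns the concentration of signed sums of vectors. For the lower bound, we make all solutions of a planar vector equation into strict equilibria. The link between such solutions and quadratic local maxima appears in [8]. Here it must be reconciled with congestion and realized on a network.

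For the upper bound, we show that a constant fraction of any large family of equilibria satisfies a two-dimensional concentration condition. This costs one factor of $k$, and the distance property (1) costs another. Combining concentration with separation in this way goes back to Sárközy and Szemerédi [10] and, in several dimensions, to Halász [11]. In those works the vectors are given. The main task here is to extract them from an arbitrary asymmetric interaction matrix.

**Remark 3.** All our upper bounds count strict equilibria. They do not count stable fixed points that approach equilibria in which a population splits its flow.

## IV. Conclusions and future research

When the network and delays are unrestricted, the polygon inequality is the only obstruction to the coexistence of strict equilibria. With two viable routes per population, their maximum number has order $2^k/k$. Requiring affine delays lowers it to order $2^k/k^2$, which is already reached on a network of linear size.

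We leave three questions open. The first is the affine order for exactly equal throughputs, which our lower bound does not cover. The second is the affine order for $n\ge3$ viable routes, which lies between $n^k/k^{2n-2}$ and $n^k/k$ up to constants depending on $n$. The third is the maximum number of all stable fixed points of the logit dynamics.

## Appendix I. Proof of Theorem 1

*(i)* Let $\sigma\ne\sigma'$ be strict equilibria with link flows $f,f'$. Suppose that (1) fails for some $p\in D(\sigma,\sigma')$. Then the throughput of $p$ is at least the total throughput of the other populations that change route. Hence $f_e\ge f'_e$ on $\sigma_p\setminus\sigma'_p$, and $f_e\le f'_e$ on $\sigma'_p\setminus\sigma_p$. By monotonicity of the delays,
$$0<c^p_{\sigma'_p}(\sigma)-c^p_{\sigma_p}(\sigma)\le c^p_{\sigma'_p}(\sigma')-c^p_{\sigma_p}(\sigma')<0,$$
a contradiction.

*(ii)* Let $\mathcal B$ be the set of words at distance exactly one from $\mathcal C$. Since $\mathcal C$ has distance at least three, each $\pi\in\mathcal B$ is adjacent to a unique codeword. Call the position in which they differ the *owner* of $\pi$.

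Create one link for each $\pi\in\mathcal B$, with its own two endpoints, and order these links arbitrarily. Add an origin and a destination. For each $p$ and $a\in\mathcal A_p$, add new *connector* links of population $p$ to form a route $r_{p,a}$. This route visits, in order, exactly those $\pi\in\mathcal B$ with $\pi_p=a$. The resulting network is acyclic.

Put $V=\sum_qv_q$. Choose $\varepsilon>0$ smaller than every $v_q$ and smaller than the slack in every instance of (1). On link $\pi$, give its owner $p$ the convex $C^1$ delay
$$\tau^p_\pi(f)=(f-V+v_p+\varepsilon)_+^2,$$
and give all other populations zero delay. A connector has zero delay for its own population. For the others, it has a constant delay greater than $|\mathcal B|(V+\varepsilon)^2$.

Exactly one connector of $p$ leaves the head of each link $\pi$. Thus every route other than the $r_{p,a}$ contains a connector of another population, and costs $p$ more than every $r_{p,a}$ under every flow. We can therefore restrict attention to profiles $\sigma\in\prod_p\mathcal A_p$. Under such a profile, the owner $p$ of $\pi$ sees the delay
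$$\Big(v_p+\varepsilon-\sum_{q\in D(\sigma,\pi)}v_q\Big)_+^2.\tag{2}$$
For $a\ne\sigma_p$, let $\sigma^{p\to a}$ be $\sigma$ with its $p$th letter replaced by $a$. By (2), the route $r_{p,a}$ costs $\varepsilon^2$ if $\sigma^{p\to a}$ belongs to $\mathcal B$ and has owner $p$. Otherwise it costs zero.

Suppose that $\sigma\in\mathcal C$. Then every alternative $r_{p,a}$ costs $\varepsilon^2$. Consider a link $\pi$ owned by $p$ on its current route, and let $w$ be the codeword adjacent to $\pi$. We have $w_p\ne\sigma_p$ and $D(\sigma,\pi)=D(\sigma,w)\setminus\{p\}$. By (1) and the choice of $\varepsilon$, the delay (2) vanishes. The current route thus costs zero, and $\sigma$ is strict.

Conversely, let $\sigma$ be strict, and choose $p$ and $a\ne\sigma_p$. The cost of $r_{p,a}$ is positive, so it equals $\varepsilon^2$, and some codeword $w$ agrees with $\sigma$ outside position $p$. If $w\ne\sigma$, then $\sigma$ itself is a link in $\mathcal B$ owned by $p$. It lies on the current route of $p$ and has delay $(v_p+\varepsilon)^2>\varepsilon^2$, contradicting strictness. Hence $\sigma=w\in\mathcal C$. ∎

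## Appendix II. Proof of Theorem 2

### A. The lower bound

The square $[R,2R]^2$ contains $(6/\pi^2+o(1))R^2$ integer points with coprime coordinates. Hence, for some $R=O(\sqrt k)$, it contains pairwise non-parallel integer vectors $\xi_1,\dots,\xi_k$. Number them in order of increasing angle and set $v_p=\|\xi_p\|_2$. These throughputs lie within a factor of two of each other.

Choose $\theta\in(0,1)$ larger than the cosine of the angle between any two distinct $\xi_p,\xi_q$. Define
$$Q_{pp}=1,\qquad Q_{pq}=\frac{\langle\xi_p,\xi_q\rangle}{\theta v_pv_q}\quad(q\ne p).$$
All these numbers lie in $[4/5,1]$. The sequence $Q_{p1},\dots,Q_{pk}$ increases up to position $p$ and then decreases.

On each highway, let link $i$ join node $i$ to node $i+1$, so that population $p$ uses links $p,\dots,p+k-1$. Give $p$ the delay $s^p_if$ on these links, where
$$s^p_i=Q_{p,i}-Q_{p,i+1}\quad(p\le i<k),\qquad s^p_k=Q_{p1}+Q_{pk}-1,$$
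$$s^p_{k+i}=Q_{p,i+1}-Q_{p,i}\quad(1\le i<p).$$
These slopes are positive and sum to one. The slopes of the links that $p$ does not share with $q$ telescope to $1-Q_{pq}$. The slopes of the shared links therefore sum to $Q_{pq}$.

Give $p$ a constant delay $\lambda_{p,a}$ on its on-ramp to highway $a$, and set all remaining delays to zero. For $\sigma\in[n]^k$, let
$$y_a(\sigma)=\sum_{q:\sigma_q=a}\xi_q.$$
The cost of highway $a$ for $p$ is
$$\lambda_{p,a}+\sum_{q:\sigma_q=a}Q_{pq}v_q=\lambda_{p,a}+\frac{\langle\xi_p,y_a(\sigma)\rangle}{\theta v_p}-\Big(\frac1\theta-1\Big)v_p\,\mathbb 1_{\{\sigma_p=a\}}.\tag{3}$$

For uniformly random $\sigma$, independence gives
$$\sum_a\mathbb E\|y_a-\mathbb Ey_a\|_2^2\le\sum_q\|\xi_q\|_2^2=O(k^2).$$
By Markov's inequality, for at least half of the profiles every $y_a$ lies in a fixed disc containing $O(k^2)$ integer points. Moreover, $y_1,\dots,y_{n-1}$ determine $y_n$. Thus some value $(\bar y_1,\dots,\bar y_n)$ is taken by at least $c_nn^k/k^{2n-2}$ profiles.

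Set $\lambda_{p,a}=\Lambda-\langle\xi_p,\bar y_a\rangle/(\theta v_p)$, with $\Lambda$ large enough to make all these delays non-negative. At each of the selected profiles, (3) is smaller than $\Lambda$ on the current route and equals $\Lambda$ on every other route. All these profiles are strict equilibria.

### B. Reduction of the upper bound

**Proposition 1.** Let $v\in(0,\infty)^k$ and $b\in\mathbb R^k$. Let $W$ be a real $k\times k$ matrix with $W_{qq}=v_q$ and $|W_{pq}|\le v_q$ for all $p,q$. Put $h(\sigma)=b-W\sigma$ and
$$\mathcal F=\{\sigma\in\{-1,1\}^k:\ \sigma_ph_p(\sigma)>0\ \ \forall p\}.$$
Then $|\mathcal F|\le C2^k/k^2$ for an absolute constant $C$.

To deduce the upper bound, label the viable routes of $p$ by $+1$ and $-1$. Let $\chi^p$ be the incidence vector of route $+1$ minus that of route $-1$. If there is only one viable route, label it $+1$ and set $\chi^p=0$. On profiles of viable routes,
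$$f_e=\text{const}+\tfrac12\sum_qv_q\chi^q_e\sigma_q.$$
Let $s^p_e\ge0$ be the slope of $\tau^p_e$. If $\sum_es^p_e|\chi^p_e|>0$, put
$$W_{pq}=v_q\,\frac{\sum_es_e^p\chi_e^p\chi_e^q}{\sum_es_e^p|\chi_e^p|}.$$
For a suitable $b_p$, the cost of route $-1$ minus that of route $+1$ is then a positive multiple of $h_p(\sigma)$.

If instead $\sum_es^p_e|\chi^p_e|=0$, population $p$ uses the same route in all strict equilibria. In that case put $W_{pp}=v_p$, $W_{pq}=0$ for $q\ne p$, and $b_p=\pm2v_p$, with the sign of that route. The matrix $W$ satisfies the hypotheses of Proposition 1, and every strict equilibrium belongs to $\mathcal F$.

### C. A concentration lemma

We use Esseen's inequality [12, Chapter 7]: for every random vector $X$ in $\mathbb R^d$,
$$\sup_y\mathbb P\big(X\in y+[-1,1]^d\big)\le C_d\int_{[-1,1]^d}\big|\mathbb Ee^{i\langle\omega,X\rangle}\big|\,d\omega .$$

Let $(x_q)_{q\in I}$ be a finite family in $\mathbb R^d$, and let $l\ge1$ be an integer. Choose disjoint sets $B_1,B_2,\ldots\subseteq I$ successively. At each step, $B_i$ indexes a basis of maximum volume, among the vectors not yet chosen, for the span of those vectors. It is empty if that span is $\{0\}$. Define
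$$H=B_1\cup\dots\cup B_l,\qquad Z=\operatorname{conv}\big(\{0\}\cup\{\pm x_q:q\in I\setminus H\}\big).$$
Note that $|H|\le dl$, and that $Z$ is convex and symmetric.

**Lemma 1.**

(i) If $q\in I\setminus H$ and $H'$ is a set with $|H'|<l$, then $x_q$ is a linear combination, with coefficients in $[-1,1]$, of at most $d$ vectors indexed in $I\setminus H'$.

(ii) Suppose that $Z$ has non-empty interior. For independent uniform signs $\sigma_q$, every $y\in\mathbb R^d$ and every $M\ge1$,
$$\mathbb P\Big(\sum_{q\in H}\sigma_qx_q\in y+MZ\Big)\le C'_dM^dl^{-d/2},$$
where $C'_d$ depends only on $d$.

*Proof.* By Cramer's rule and maximality of the volume, every vector available at step $i$ has coefficients in $[-1,1]$ in the basis $B_i$. One of $B_1,\dots,B_l$ avoids $H'$, which proves (i).

In (ii), each of $B_1,\dots,B_{l+1}$ indexes a basis of $\mathbb R^d$. Change coordinates so that $B_{l+1}$ indexes the standard basis. Then $Z\subseteq[-1,1]^d$. For $i\le l$, the matrix $U_i$ with columns $(x_q)_{q\in B_i}$ has an inverse with entries in $[-1,1]$.

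The function
$$\phi_i(\omega)=\prod_{q\in B_i}|\cos\langle\omega,x_q\rangle|$$
is periodic under the lattice $\pi U_i^{-\top}\mathbb Z^d$. The cells of this lattice have $\ell_\infty$-diameter at most $\pi d$. Since $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$, the mean of $\phi_i^l$ over a cell is at most $l^{-d/2}$. The cells meeting $[-1,1]^d$ lie in a cube of side $2+2\pi d$. Hölder's inequality now gives
$$\int_{[-1,1]^d}\prod_{i=1}^l\phi_i\le\prod_{i=1}^l\Big(\int_{[-1,1]^d}\phi_i^l\Big)^{1/l}\le(2+2\pi d)^dl^{-d/2}.$$
Apply Esseen's inequality, and cover $MZ$ by at most $(2M)^d$ translates of $[-1,1]^d$. ∎

### D. Proof of Proposition 1

Put $\rho=|\mathcal F|/2^k$. We may assume that $k$ exceeds an absolute constant and that $\rho\ge k^{-2}$. Let $\mu$ be the uniform distribution on $\mathcal F$. All implied constants below are absolute.

**Step 1: a large class of comparable throughputs.** Take distinct $\sigma,\sigma'\in\mathcal F$ and $p\in D=D(\sigma,\sigma')$. Then
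$$0<\sigma_p\big(h_p(\sigma)-h_p(\sigma')\big)\le-2v_p+2\sum_{q\in D\setminus\{p\}}v_q.$$
So $\mathcal F$ is a polygon code for $v$.

Let $K$ be a largest set of indices whose throughputs lie in an interval $[x,2x]$, and put $m=|K|$. List any set of distinct indices $q_1,q_2,\dots$ in non-decreasing order of throughput. By maximality of $m$,
$$v_{q_{i+m}}>2v_{q_i}.\tag{4}$$
Taking every $m$th index in the list of all indices gives at least $k/m$ throughputs, each larger than the sum of the preceding ones. By (1), two distinct members of $\mathcal F$ cannot differ only at these indices. Hence $\rho\le2^{-k/m}$, and
$$m\ge\frac{k}{2\log k}.\tag{5}$$

**Step 2: a block of nearly uniform signs.** Set $j=130$ and
$$l_2=\Big\lfloor\frac m{16j^4}\Big\rfloor,\qquad l_3=\lfloor k^{3/4}\rfloor,\qquad l_{j-1}=\Big\lfloor\frac m{8j^2}\Big\rfloor.$$
For $Y\subseteq[k]$, write $W_q^Y=(W_{pq})_{p\in Y}$. For every $Y$ with $|Y|\in\{2,3,j-1\}$, fix sets $H(Y)$ and $Z(Y)$ by applying the construction of Section C to $(W_q^Y)_{q\notin Y}$, with $l=l_{|Y|}$.

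Let $\beta=\lceil\log^2k\rceil$ and $t=j\beta$. Sample $t$ distinct indices uniformly from $K$. Call the sample $S$, and split it in order of sampling into $\beta$ blocks of size $j$. Consider the property
$$S\cap H(Y)=\emptyset\quad\text{for every triple }Y\subseteq S.\tag{6}$$
It fails with probability at most $3t^4l_3/(m-3)$, which tends to zero by (5).

Call a block $J$ *regular* if $p\notin H(J\setminus\{p\})$ for every $p\in J$. A given block fails to be regular with probability at most $j^2l_{j-1}/(m-j+1)\le1/4$. By Markov's inequality, at least half of the blocks are regular with probability at least $1/2$. Fix a sample that satisfies (6) and has at least $\beta/2$ regular blocks.

We next use a standard entropy argument. For $\sigma\sim\mu$, the conditional Shannon entropy satisfies
$$\operatorname{Ent}(\sigma_S\mid\sigma_{S^c})\ge\log|\mathcal F|-(k-t)\ge t-2\log k.$$
By subadditivity, the non-negative numbers $j-\operatorname{Ent}(\sigma_J\mid\sigma_{S^c})$, one for each block $J$, sum to at most $2\log k$. Fix a regular block $J$ for which this number is at most $4\log k/\beta$.

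Let $\nu$ be the law of $\sigma_{S^c}$. The number just bounded is the relative entropy of the law of $(\sigma_J,\sigma_{S^c})$ with respect to $\mathrm{Unif}\otimes\nu$, and it tends to zero. For large $k$, Pinsker's inequality gives
$$d_{\mathrm{TV}}\big(\operatorname{law}(\sigma_J,\sigma_{S^c}),\ \mathrm{Unif}\otimes\nu\big)\le\frac1{64}.\tag{7}$$

**Step 3: correcting the diagonal.** Let $H'$ be the union of the sets $H(Y)$ over all pairs and triples $Y\subseteq J$. By (5),
$$|H'|\le j^2l_2+j^3l_3<l_{j-1}.$$
Fix $p\in J$. Since $J$ is regular, we can apply Lemma 1(i) to the rows $J\setminus\{p\}$, with the excluded set $H'\cup\{p\}$, whose size is also less than $l_{j-1}$ for large $k$. This expresses $W_p^{J\setminus\{p\}}$ as a combination of at most $j$ columns indexed outside $J\cup H'$, with coefficients in $[-1,1]$.

Let $u_p\in\mathbb R^J$ be the same combination of these columns, now taken on all the rows $J$. It agrees with $W^J_p$ except possibly in coordinate $p$. Write $u_p^Y$ for its restriction to $Y$. For some real number $\delta_p$, we therefore have
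$$u_p=W_p^J+\delta_p\mathbf e_p,\qquad u_p^Y\in jZ(Y)\ \text{ for every pair or triple }Y\subseteq J.\tag{8}$$
Define
$$E_p=\{\sigma\in\mathcal F:\sigma_ph_p(\sigma)\le\delta_p\}\qquad(p\in J).$$

**Step 4: at most two indices $p\in J$ have $\mu(E_p)<1/64$.** Suppose that three such indices form a set $Y$. Write $Z=Z(Y)$ and $\mathcal G=\mathcal F\setminus\bigcup_{p\in Y}E_p$, so that $\mu(\mathcal G)\ge61/64$. By (7), the set
$$\{(\sigma_Y,\sigma_{S^c}):\sigma\in\mathcal G\}$$
has measure at least $15/16$ under $\mathrm{Unif}\otimes\nu$.

Call a value of $\sigma_{S^c}$ *complete* if it occurs in this set with all eight values of $\sigma_Y$. An incomplete value misses at least one eighth of its fibre, so the incomplete values have $\nu$-measure at most $1/2$. Hence
$$\mathcal F'=\{\sigma\in\mathcal F:\sigma_{S^c}\text{ is complete}\}$$
contains at least half of $\mathcal F$.

For any sign vector $\sigma$, put
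$$g(\sigma)=\big(h_p(\sigma)-\delta_p\sigma_p\big)_{p\in Y}=b_Y-\sum_{q\notin Y}\sigma_qW_q^Y-\sum_{p\in Y}\sigma_pu_p^Y.$$
On $\mathcal G$, we have $\sigma_pg_p(\sigma)>0$ for all $p\in Y$. By (6) and (8), changing any signs in $S$ changes $g$ by an element of $MZ$, where $M=2(t+3j)$.

Thus, for $\sigma\in\mathcal F'$, the convex set $g(\sigma)+MZ$ meets all eight open orthants of $\mathbb R^3$. Every non-zero linear functional is then positive somewhere on it, so it contains the origin in its interior. It follows that $Z$ has non-empty interior and that $g(\sigma)\in MZ$.

At least $k/2$ indices lie outside $Y\cup H(Y)$. Flip any one of them in any $\sigma\in\mathcal F'$. The resulting sign vectors are all distinct, because $\mathcal F$ has distance at least three. They all satisfy $g\in(M+2)Z$. Apply Lemma 1(ii) to a uniform sign vector, conditioned on its signs outside $H(Y)$. This gives
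$$\frac\rho2\cdot\frac k2\le C'_3(M+2)^3l_3^{-3/2}.$$
Hence $\rho=O(k^{-17/8}\log^6k)$, which contradicts $\rho\ge k^{-2}$ for large $k$.

**Step 5: concentration in a plane.** By Step 4, there are $128$ indices in $J$ with $\mu(E_p)\ge1/64$. Each has $\delta_p>0$, since $\sigma_ph_p>0$ on $\mathcal F$. By Bonferroni's inequality, the measures of the pairwise intersections of these $128$ sets sum to at least one. Some pair $Y=\{p,q\}$ therefore satisfies
$$\mu(E_p\cap E_q)\ge2^{-13}.$$
Write $Z=Z(Y)$. The matrix with columns $u_p^Y,u_q^Y$ is
$$U=\begin{pmatrix}v_p+\delta_p&W_{pq}\\W_{qp}&v_q+\delta_q\end{pmatrix}.$$
Since $|W_{pq}W_{qp}|\le v_pv_q$, we have $\det U\ge\delta_p(v_q+\delta_q)>0$. In particular, (8) shows that $Z$ has non-empty interior. Moreover,
$$\delta_p\mathbf e_p=\frac{\delta_p(v_q+\delta_q)}{\det U}\,u_p^Y-\frac{\delta_pW_{qp}}{\det U}\,u_q^Y.$$
The first coefficient is at most one. The second has absolute value at most $v_p/v_q$, which is at most two because $p,q\in K$. Hence $\delta_p\mathbf e_p\in3jZ$, and symmetrically $\delta_q\mathbf e_q\in3jZ$. On $E_p\cap E_q$ we have $|h_p|\le\delta_p$ and $|h_q|\le\delta_q$, so
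$$h_Y(\sigma)\in6jZ\qquad\forall\sigma\in E_p\cap E_q.\tag{9}$$

**Step 6: packing.** At least $9k/10$ indices lie outside $Y\cup H(Y)$. List them as $q_1,q_2,\dots$ in non-decreasing order of throughput. Put
$$i_0=\lceil k/4\rceil,\qquad L=\lfloor k/(2m)\rfloor,\qquad T=\{q_{i_0+m},q_{i_0+2m},\dots,q_{i_0+Lm}\},$$
with $T$ empty if $L=0$. By (4) and induction, each throughput in $T$ exceeds $2v_{q_{i_0}}$ plus the sum of the preceding throughputs in $T$.

Given $\sigma\in E_p\cap E_q$, an integer $1\le i\le i_0$ and a subset $T'\subseteq T$, flip the signs of $\sigma$ on $\{q_i\}\cup T'$. We claim that this map is injective. If two triples have the same image, their members of $\mathcal F$ differ exactly on
$$(\{q_i\}\triangle\{q_{i'}\})\cup(T'\triangle T'').$$
If $T'\ne T''$, the index of largest throughput in this set violates (1). If $T'=T''$, the set has at most two elements, so it is empty. In that case the two triples coincide, which proves the claim.

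By (9), every image satisfies $h_Y\in(6j+2L+2)Z$. Apply Lemma 1(ii) again, conditioning on the signs outside $H(Y)$. We obtain
$$2^{-13}\rho\cdot\frac k4\cdot2^L\le\frac{C'_2(6j+2L+2)^2}{l_2}.$$
Finally, $l_2\ge m/(32j^4)$ and $m>k/(2(L+1))$. Therefore
$$\rho=O\Big(\frac{(L+1)^3\,2^{-L}}{k^2}\Big)=O(k^{-2}).$$
This proves Proposition 1, and with it Theorem 2. ∎
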